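# How Many Variables Does It Take to Refute a Factor Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a covariance matrix with $k$ latent factors can be recognized from marginals whose size does not depend on the dimension. This question of Drton, Sturmfels and Sullivant was previously settled for $k\le 2$. We settle it for every $k$: marginals on $\lfloor (k+3)^2/4\rfloor$ variables suffice, while with one variable less they give no bound on the number of factors. The equality constraints of the model are determined by marginals on exactly $2k+2$ variables, which is the sharp form of a non-effective theorem of Draisma. Finally, we give a polynomial-time algorithm that selects $O(k^2)$ variables on which any exact or approximate fit extends to all variables. In particular, minimum rank factor analysis is fixed-parameter tractable.

## 1 Introduction

Factor analysis explains the correlations among $p$ observed variables by $k$ hidden ones. It is the basic linear latent variable model, and the first thing to ask of it is whether $k$ factors are enough. When $p$ is large, this is often checked on a few variables at a time. Spearman's tetrads involve four variables, and constraint-based algorithms for learning latent structure are built on such local tests (Silva et al., 2006).

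Local tests can refute the model, because every marginal of a $k$-factor model is a $k$-factor model. It is much less clear that they can confirm it. The noise variances need not be identifiable, so each small set of variables might be explained by its own parameters, with no choice that works for all. Drton, Sturmfels and Sullivant (2007) asked whether some marginal size, depending only on $k$, rules this out.

We answer this question and determine the optimal size,
$$N_k=\left\lfloor \frac{(k+3)^2}{4}\right\rfloor .$$
Our contributions are the following.

(i) A covariance matrix fits $k$ factors if and only if all its marginals on $N_k$ variables do. The threshold is abrupt: some matrices need at least $2p/(k+3)$ factors although all their marginals on $N_k-1$ variables fit $k$ factors.

(ii) A matrix satisfies all the polynomial equalities of the model if and only if its marginals on $2k+2$ variables do. The quadratic growth of $N_k$ is therefore due to positivity constraints.

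(iii) A set of $O(k^2)$ variables, computable in polynomial time, determines the entrywise distance to the model up to a factor $O(k^4)$. This gives an exact algorithm for minimum rank factor analysis with running time $(k+1)^{O(k)}$ times a fixed polynomial. It also gives a proper learner whose sample size is logarithmic in $p$.

None of these results assumes genericity, incoherence or identifiability.

| Number of factors $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Variables needed for the model | 4 | 6 | 9 | 12 | 16 | 42 |
| Variables needed for its equalities | 4 | 6 | 8 | 10 | 12 | 22 |

## 2 Related Work

The classical theory concerns matrices in general position. An invertible off-diagonal $k\times k$ block then determines the noise variances of the remaining variables (Albert, 1944; Anderson and Rubin, 1956; Ihara and Kano, 1986), so local solutions can be glued together. The difficulty lies in degenerate matrices, such as those with clusters of interchangeable variables.

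Drton, Sturmfels and Sullivant (2007) raised the finiteness question, both for the model and for its ideal of polynomial invariants. For the model, Drton and Xiao (2010) proved that four variables suffice when $k=1$ and six when $k=2$. To our knowledge, no finite bound was known for $k\ge3$.

The ideal is generated by invariants on four variables when $k=1$ (de Loera et al., 1995) and on six when $k=2$ (Brouwer and Draisma, 2011). For general $k$, Draisma (2010) proved that its zero set is determined by marginals of some bounded size. His Noetherianity argument gives no value for this size and does not address inequalities.

Computing the least number of factors is known as minimum rank factor analysis, or the Frisch problem (Ning et al., 2015). A convex relaxation succeeds under incoherence (Saunderson et al., 2012), and branch and bound can certify solutions in practice (Bertsimas et al., 2017). Tunçel, Vavasis and Xu (2023) proved that the problem is NP-hard, and that it is polynomial for fixed $k$ with an exponent that grows with $k$. Musco, Musco and Woodruff (2021, Theorem 43) decompose a $k$-factor matrix, up to exponentially small error, in time $p^{O(k)}2^{O(k^2\log k)}$.

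Section 3 fixes the notation. Sections 4 and 5 give the lower and upper bounds, Section 6 treats equality constraints, and Section 7 presents the algorithm. The main text outlines the proofs of the four theorems, and the appendices give them in full.

## 3 Model

Fix $k\ge1$. In the $k$-factor model, the observed vector is $\Lambda z+\varepsilon$, where $\Lambda\in\mathbb R^{p\times k}$, the vector $z$ is standard Gaussian, and the noise $\varepsilon$ is independent of $z$ and has independent Gaussian coordinates. The covariance matrix is $\Lambda\Lambda^\top$ plus a positive diagonal matrix.

A *completion* of a symmetric matrix $\Sigma$ is a symmetric matrix with the same off-diagonal entries. The model is thus
$$\mathcal F_{p,k}=\{\Sigma:\ \Sigma\text{ has a completion } L\succeq0\text{ with }\operatorname{rank}L\le k\text{ and }L_{ii}<\Sigma_{ii}\text{ for all }i\}.$$
Its closure $\overline{\mathcal F}_{p,k}$ is obtained by allowing $L_{ii}=\Sigma_{ii}$. We write $\mathcal V_{p,k}$ for the set of complex symmetric matrices that satisfy every polynomial equality valid on $\mathcal F_{p,k}$.

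For $A\subseteq[p]=\{1,\dots,p\}$, the *marginal* $\Sigma_A$ is the principal submatrix indexed by $A$. Each of the three families above is closed under taking marginals. Call a matrix *critical* for a family if it lies outside the family while all its proper marginals lie inside. Every matrix outside the family has a critical marginal. So marginals of size $N$ decide membership for all $p\ge N$ exactly when every critical matrix has at most $N$ variables.

Finally, let $\|\cdot\|_\infty$ be the largest absolute entry, and let $d_k(\Sigma)$ be the distance from $\Sigma$ to $\overline{\mathcal F}_{p,k}$ in this norm. It is the least $\delta\ge0$ for which there are vectors $u_1,\dots,u_p\in\mathbb R^k$ with
$$|\langle u_i,u_j\rangle-\Sigma_{ij}|\le\delta\quad(i\ne j),\qquad \|u_i\|^2\le\Sigma_{ii}+\delta .$$
We call such vectors a *$\delta$-fit* of $\Sigma$.

## 4 Lower bound on the marginal size

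Let $m=\lfloor (k+3)/2\rfloor$ and $s_0=\lceil (k+3)/2\rceil$, so that $ms_0=N_k$. For $s\ge s_0$, split $p=ms$ variables into $m$ groups of size $s$, and set
$$\Sigma_{ij}=\begin{cases}2m(s+1)&\text{if } i=j,\\ 2m-3&\text{if } i\ne j\text{ are in the same group},\\ -2&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 1.** *The matrix (1) is positive definite, and each of its marginals on $q<N_k$ variables lies in $\mathcal F_{q,k}$. Every positive semidefinite completion of the whole matrix has rank at least $m+s-2\ge k+1$.*

For example, take three groups of three variables, with variance $24$, covariance $3$ within groups and covariance $-2$ between groups. Any eight variables fit three factors, but the nine together need four.

**Outline of proof.** Putting $2m-3$ on the diagonal gives a completion of rank $m$ with one negative eigenvalue. To remove this eigenvalue, one must raise every diagonal entry in some group. Doing so in a group of size $t$ costs $m+t-2$ factors in total. A marginal on fewer than $ms_0$ variables always has a group with fewer than $s_0$ variables, and the whole matrix does not.

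**Relation with prior work.** Both values found by Drton and Xiao (2010) equal $2k+2$. Theorem 1 shows that this formula fails for every $k\ge3$. That negative correlations can force many factors goes back to Reiersøl and Shapiro (see Ning et al., 2015). Here the size of the obstruction comes from replicating each variable.

## 5 A matching upper bound

**Theorem 2.** *Let $p\ge N_k$. A real symmetric matrix lies in $\mathcal F_{p,k}$ if and only if all its marginals on $N_k$ variables lie in $\mathcal F_{N_k,k}$. The same holds for $\overline{\mathcal F}_{p,k}$.*

We prove a more general statement. Each variable may be replaced by a block of any dimension, and each diagonal block of the completion may be confined to an arbitrary set. This covers multi-view models, in which the noise is arbitrarily correlated within each view. In such a model, $k$ shared factors explain all the views as soon as they explain every $N_k$ of them.

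**Outline of proof.** Let $\Sigma$ be critical, so that there is a solution $L^i$ once any variable $i$ is removed. We compare all these solutions with a completion $X$ of $\Sigma$ of minimum rank $\rho$, chosen with no sign constraint.

Starting from all variables, we repeatedly pick a surviving variable $i$. We discard it, together with every variable whose diagonal entries in $L^i$ and $X$ differ. Suppose that the rank of the surviving rows of $X$ drops by $g$. The minimality of $X$ implies that at most $k+1-\rho+2g$ variables were discarded. Also $g\ge1$, since otherwise $L^i$ would extend to a solution for $\Sigma$. The drops sum to $\rho$, so apart from boundary cases,
$$p\le\rho\,(k+3-\rho)\le N_k .$$

**Relation with prior work.** For $k\le2$, this recovers the theorem of Drton and Xiao (2010). The underlying rank inequality is of the type studied by Marsaglia and Styan (1974). Its repeated use on a family of optimal solutions resembles the argument of Hajnal (1965) for maximum independent sets.

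## 6 Equality constraints

Many tests use only equalities, such as tetrads and pentads. These are decided by much smaller marginals.

**Theorem 3.** *Let $p\ge2k+2$. A complex symmetric matrix lies in $\mathcal V_{p,k}$ if and only if all its marginals on $2k+2$ variables lie in $\mathcal V_{2k+2,k}$. The size $2k+2$ cannot be reduced.*

The set $\mathcal V_{p,k}$ contains limits that have no completion of rank $k$. The following proposition describes them.

**Proposition 1.** *$\Sigma\in\mathcal V_{p,k}$ if and only if there are a set $Z\subseteq[p]$ and a complex completion $L$ of $\Sigma_{[p]\setminus Z}$ with $|Z|+\operatorname{rank}L\le k$.*

*Proof.* The real parameters of the model are Zariski dense among the complex ones. Moreover, the image of a complex polynomial map has the same Zariski and Euclidean closures. Hence $\Sigma\in\mathcal V_{p,k}$ exactly when its off-diagonal entries are limits of those of complex symmetric matrices $L^{(t)}$ of rank at most $k$.

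Given such a sequence, pass to a subsequence along which each diagonal entry converges in $\mathbb C\cup\{\infty\}$. Let $Z$ index the infinite limits. Then $L^{(t)}_Z$ is eventually invertible, and its inverse tends to zero. Its Schur complement has rank at most $k-|Z|$ and converges to a completion of $\Sigma_{[p]\setminus Z}$.

Conversely, let $P_t=\Sigma_Z+t\,\mathrm{Id}$ and $C=\Sigma_{Z,[p]\setminus Z}$. For large $t$, the matrix
$$\begin{pmatrix}P_t&C\\ C^\top&L+C^\top P_t^{-1}C\end{pmatrix}$$
has rank $|Z|+\operatorname{rank}L$, and its off-diagonal entries tend to those of $\Sigma$. $\square$

**Outline of proof of Theorem 3.** Proposition 1 allows an infinite diagonal entry at the price of one unit of rank. Passing from $\Sigma$ to $(\Sigma+\lambda\,\mathrm{Id})^{-1}$ makes these entries finite. The argument of Section 5 then applies with $\rho=k+1$.

**Relation with prior work.** Theorem 3 reproves the finiteness theorem of Draisma (2010) for the factor model and determines its optimal constant.

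## 7 Core selection

Theorem 2 leaves $\binom{p}{N_k}$ marginals to examine. We now find a single marginal of comparable size, the *core*, which suffices even for approximate fits. If $p\le4k^2+6k+3$, the core is $[p]$. Otherwise we proceed as follows.

**Imputing the diagonal.** Let $I,J$ be disjoint sets of equal size with $\Sigma_{IJ}$ invertible, and let $R=[p]\setminus(I\cup J)$. Define
$$X_{ij}=\Sigma_{iJ}\Sigma_{IJ}^{-1}\Sigma_{Ij}\quad(i,j\in R),\qquad \tau=\max_{i,j\in R,\ i\ne j}|\Sigma_{ij}-X_{ij}|,$$
with $X=0$ when $I=J=\emptyset$. Let $(i^*,j^*)$ attain the maximum.

**Algorithm.**

1. Start from $I=J=\emptyset$ and repeat the following while $\tau>0$.
   - If $|I|<k$, add $i^*$ to $I$ and $j^*$ to $J$.
   - If instead $|I|=k$, let $M=\Sigma_{I\cup\{i^*\},J\cup\{j^*\}}$. If some $k\times k$ minor of $M$ exceeds $2|\det\Sigma_{IJ}|$ in absolute value, replace $(I,J)$ by its row and column sets. Otherwise leave the loop.
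2. Let $\phi_j=\Sigma_{j,I\cup J}$ for $j\in R$. Choose disjoint sets $B_1,\dots,B_{2k+1}\subseteq R$ in turn, each of size at most $2k$, with the following property. For every $j\in R\setminus(B_1\cup\dots\cup B_{t-1})$, the vector $\phi_j$ is a linear combination of $(\phi_b)_{b\in B_t}$ with coefficients in $[-2,2]$.
3. Let $H$ consist of the $2k+1$ indices $j\in R$ with the largest values of $X_{jj}-\Sigma_{jj}$.
4. Return $S=I\cup J\cup\{i^*,j^*\}\cup H\cup B_1\cup\dots\cup B_{2k+1}$.

**Complexity.** Each replacement in step 1 doubles a nonzero minor of $\Sigma$. For rational input, there are therefore polynomially many replacements. The sets in step 2 are approximate barycentric spanners (Awerbuch and Kleinberg, 2008). To find one, start from a basis of the remaining vectors and swap in any vector that has a coefficient larger than $2$ in absolute value. Each swap doubles the volume of the basis. So the running time is a fixed polynomial in the input length.

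**Theorem 4.** *For every real symmetric $\Sigma$, the core has size $|S|\le4k^2+6k+3$, and every $\delta$-fit of $\Sigma_S$ extends in polynomial time to a $315k^4\delta$-fit of $\Sigma$. In particular,*
$$d_k(\Sigma_S)\le d_k(\Sigma)\le315\,k^4\,d_k(\Sigma_S).$$
*Moreover, $\Sigma\in\mathcal F_{p,k}$ if and only if $\Sigma_S\in\mathcal F_{|S|,k}$.*

**Corollary 1.**

*(a) For rational $\Sigma$ of bit length $\ell$, membership in $\mathcal F_{p,k}$ or $\overline{\mathcal F}_{p,k}$ can be decided in time $(k+1)^{O(k)}\ell^{O(1)}$.*

*(b) There are $C_k,c_k>0$ such that, for all $p\ge N_k$ and all symmetric $\Sigma$ with $\|\Sigma\|_\infty\le1$,*
$$d_k(\Sigma)\le C_k\max_{|A|=N_k}d_k(\Sigma_A)^{c_k}.$$

*(c) Let $p\ge2$, $\beta\in(0,1)$, and let $\Sigma$ be any covariance matrix with $\Sigma_{ii}\le1$ for all $i$. From $n\ge\log(p/\beta)$ samples of $N(0,\Sigma)$, one can compute $\tilde\Sigma\in\overline{\mathcal F}_{p,k}$ in time $2^{\mathrm{poly}(k)}\mathrm{poly}(p,n)$ such that, with probability at least $1-\beta$,*
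$$\|\tilde\Sigma-\Sigma\|_\infty\le O(k^4)\left(d_k(\Sigma)+\sqrt{\log(p/\beta)/n}\right).$$

**Outline of proof.** On $S\cap R$, the Gram matrix of any fit differs from $X$ by a nearly diagonal matrix of rank at most $2k$. Such a matrix has at most $2k$ large diagonal entries, so one of the sets $B_t$ avoids them all. The vectors fitted on that set can then be extended linearly to every variable outside the core.

**Relation with prior work.** The formula for $X_{ii}$ is that of Albert (1944). Pivoting on a block of nearly maximal volume follows Goreinov and Tyrtyshnikov (2001). For $k=1$, it amounts to dividing by the largest correlation, as Bonald and Combes (2017) do to estimate worker reliabilities. Taking disjoint coresets so that one avoids all outliers is the peeling technique of Agarwal et al. (2008). Musco et al. (2021) also use the fact that a low-rank matrix cannot be concentrated on many diagonal entries. Compared with their bound and that of Tunçel et al. (2023), part (a) removes $k$ from the exponent of $p$. By Theorem 1, a core cannot have fewer than $N_k$ variables in general.

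## 8 Conclusion

The $k$-factor model is determined by its marginals on $\lfloor(k+3)^2/4\rfloor$ variables and its equalities by those on $2k+2$ variables. Both sizes are optimal, and a decisive marginal of quadratic size can be found efficiently.

We leave two questions open. Theorem 3 concerns the zero set of the invariants, and does not show that their ideal is generated on boundedly many variables. Also, Theorem 4 gives linear stability with $4k^2+6k+3$ variables, but we do not know the best exponent $c_k$ at the exact size $N_k$.

# Appendices

## A Proof of Theorem 1

Note that $m,s_0\ge2$ and $m+s_0=k+3$. Let $\gamma(i)$ denote the group of variable $i$.

**Fitting the marginals.** Consider the $m\times m$ matrix
$$G=(2m-1)(\mathrm{Id}+e_1e_1^\top)-2\,\mathbf 1\mathbf 1^\top .$$
Deleting its first row and column leaves a positive definite matrix, with eigenvalues in $\{1,2m-1\}$. Also $G\,(1,2,\dots,2)^\top=0$. So $G$ is positive semidefinite of rank $m-1$.

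Let $A\subseteq[p]$ contain exactly $t$ variables of some group, which by symmetry we take to be group 1. For $i,j\in A$, set
$$L_{ij}=G_{\gamma(i)\gamma(j)}+(2m-1)\,\big(t\,\mathbf 1\{i=j\}-1\big)\,\mathbf 1\{\gamma(i)=\gamma(j)=1\}.$$
This is a completion of $\Sigma_A$. Both terms are positive semidefinite, with ranks at most $m-1$ and $\max(t-1,0)$. The diagonal satisfies
$$L_{ii}\le2m-3+(2m-1)t<2m(s+1).$$

Taking $A=[p]$ shows that $\Sigma$ is positive definite. If $|A|<ms_0$, we can choose the group so that $t\le s_0-1$. Then $\operatorname{rank}L\le m+s_0-3=k$.

**The whole matrix.** Let $L\succeq0$ be a completion of $\Sigma$. Suppose that every group contains a variable with $L_{ii}\le2m-3$. Pick one in each group. The entries of the corresponding submatrix sum to at most $m(2m-3)-2m(m-1)=-m$, which contradicts $L\succeq0$. So in some group, say group 1, we have $\delta_i=L_{ii}-(2m-3)>0$ for all $i$.

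Let $A$ consist of group 1 and one variable from each other group. Suppose that $L_Az=0$ and $\sum_iz_i=0$. For $j\in A$ outside group 1, we have $(L_Az)_j=(L_{jj}+2)z_j$, so $z_j=0$. For $i$ in group 1, it follows that $(L_Az)_i=\delta_iz_i$, so $z_i=0$.

Thus the kernel of $L_A$ meets a hyperplane only at zero, and has dimension at most one. Hence $\operatorname{rank}L\ge|A|-1=m+s-2$. $\square$

## B Proof of Theorem 2

We work in the general setting announced in Section 5. The rows and columns of $\Sigma$ are partitioned into $p$ nonempty blocks, and indices in $[p]$ refer to blocks. A completion is a symmetric matrix that agrees with $\Sigma$ outside the diagonal blocks. Theorem 2 is the case of blocks of size one.

Let $X$ be a completion of $\Sigma$ of minimum rank $\rho$, with no other constraint. For $E\subseteq[p]$, let $f(E)$ be the rank of the rows of $X$ in the blocks $E$. The next lemma holds over both $\mathbb R$ and $\mathbb C$.

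**Lemma 1.** *Let $Z\subseteq E\subseteq[p]$, let $L$ be a completion of $\Sigma_{[p]\setminus Z}$, and let $E'=\{j\in E\setminus Z:\ L_{jj}=X_{jj}\}$. Then*
$$|E|-|E'|\le\operatorname{rank}L+|Z|-\rho+2\big(f(E)-f(E')\big).$$

*Proof.* Let $Q=E\setminus E'$ and $g=f(E)-f(E')$. Let $Y$ be the completion of $\Sigma$ with $Y_{jj}=X_{jj}$ for $j\in E$ and $Y_{jj}=L_{jj}$ for $j\notin E$. Its rank $r$ is at least $\rho$.

The matrices $Y$ and $X$ have the same rows in $E$. So adding the rows $Q$ of $Y$ to its rows $E'$ raises their rank by $g$. Adding them to the larger set of rows $[p]\setminus Q$ raises the rank by at most $g$. Therefore the rows $[p]\setminus Q$ of $Y$ have rank at least $r-g$.

Write $Y=V^\top KV$, where $K$ is an invertible $r\times r$ matrix and $V$ has full row rank. Any set of rows of $Y$ has the same rank as the corresponding columns of $V$. Hence the columns $[p]\setminus Q$ of $V$ have rank at least $r-g$.

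The difference $L-Y_{[p]\setminus Z}$ is block diagonal, and its nonzero blocks are exactly those in $Q\setminus Z$. Its rank $b$ is thus at least $|Q|-|Z|$. Write it as $U^\top K'U$, where $K'$ is an invertible $b\times b$ matrix and $U$ has full row rank and vanishes outside the columns $Q\setminus Z$. Then
$$L=W^\top\begin{pmatrix}K&0\\0&K'\end{pmatrix}W,\qquad W=\begin{pmatrix}V_{\cdot,[p]\setminus Z}\\ U\end{pmatrix}.$$
Since $U$ vanishes on the columns $[p]\setminus Q$, the matrix $W$ is block triangular, and $\operatorname{rank}W\ge(r-g)+b$. Sylvester's rank inequality gives
$$\operatorname{rank}L\ge2\operatorname{rank}W-(r+b)\ge r+b-2g\ge\rho+|Q|-|Z|-2g.\qquad\square$$

**Discarding blocks.** Suppose that for each $i$ we have a completion $L^i$ of $\Sigma_{[p]\setminus\{i\}}$ of rank at most $k$. Set $E_0=[p]$. While $E_t\ne\emptyset$, pick any $i_t\in E_t$ and let
$$E_{t+1}=\{j\in E_t\setminus\{i_t\}:\ L^{i_t}_{jj}=X_{jj}\}.$$
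Let $T$ be the number of steps, so that $E_T=\emptyset$. Apply Lemma 1 at each step with $Z=\{i_t\}$ and add the inequalities. Since $f(E_0)=\rho$ and $f(E_T)=0$, we obtain
$$p\le T\,(k+1-\rho)+2\rho.\tag{2}$$

**Proof of Theorem 2.** Let $\Omega_j$ be the set of allowed values for diagonal block $j$. For $\mathcal F_{p,k}$ it is $(-\infty,\Sigma_{jj})$, and for the closure it is $(-\infty,\Sigma_{jj}]$. A *solution* is a positive semidefinite completion of rank at most $k$ whose diagonal blocks are allowed.

Suppose that $\Sigma$ has no solution, while each $\Sigma_{[p]\setminus\{i\}}$ has a solution $L^i$. We must show that $p\le N_k$, and we may assume $p\ge2$. Note that $2k+2\le N_k$, because $(k+3)^2-4(2k+2)=(k-1)^2$.

*Case 1: $\rho\le k+1$, and $X_{jj}\notin\Omega_j$ for every $j$.* Then $E_1=\emptyset$ and $T=1$. By (2), $p\le k+1+\rho\le2k+2$.

*Case 2: $\rho\le k+1$, and $X_{jj}\in\Omega_j$ for some $j$.* Take such a $j$ as $i_0$. Every $j\in E_1$ has $X_{jj}=L^{i_0}_{jj}\in\Omega_j$. So $X_{i_ti_t}$ is allowed at every step.

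We claim that $f(E_{t+1})<f(E_t)$ at every step. Suppose not, and let $i=i_t$. The rows of $X$ in block $i$ are then linear combinations of its rows in $E_{t+1}$. Let $\tilde L$ be the completion of $\Sigma$ that extends $L^i$ by $\tilde L_{ii}=X_{ii}$. It has the same rows as $X$ in the blocks $E_{t+1}\cup\{i\}$. Its rows in block $i$ are therefore combinations of its other rows. By symmetry, for some matrix $C$,
$$\tilde L=\begin{pmatrix}L^i&L^iC\\ C^\top L^i&C^\top L^iC\end{pmatrix}.$$
This matrix is positive semidefinite, has rank at most $k$, and has allowed diagonal blocks. It is a solution for $\Sigma$, which is a contradiction.

The claim gives $T\le\rho$. By (2), $p\le\rho(k+3-\rho)\le N_k$.

*Case 3: $\rho\ge k+2$.* Here we use only the ranks of the matrices $L^i$. Delete single rows of $\Sigma$, with their columns, for as long as the minimum rank of a completion stays above $k$. No block $i$ is emptied, since a restriction of $L^i$ would then be a completion of rank at most $k$. So $p$ is unchanged. We keep the notation $\Sigma$, $L^i$ and $\rho$ for the reduced instance.

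Deleting one more row and column from block 1 leaves a matrix with a completion of rank at most $k$. Extend this completion in any way to a completion $X'$ of $\Sigma$. Then $\operatorname{rank}X'\le k+2$, so $\rho\in\{k+1,k+2\}$.

If $\rho=k+1$, then (2) gives $p\le2k+2$. If $\rho=k+2$, we may take $X=X'$, $L^1=X'_{[p]\setminus\{1\}}$ and $i_0=1$. Then $E_1=[p]\setminus\{1\}$ is nonempty, so $T\ge2$. Now (2) gives $p\le2(k+2)-2=2k+2$. $\square$

## C Proof of Theorem 3

For $x\in(\mathbb C\cup\{\infty\})^p$, consider the matrix whose $j$-th row is $e_j^\top(\Sigma+x_j\mathrm{Id})$ if $x_j$ is finite, and $e_j^\top$ otherwise. Let $r(x)$ be its rank and $Z=\{j:x_j=\infty\}$. Using the rows in $Z$ to clear the columns in $Z$, we find
$$r(x)=|Z|+\operatorname{rank}\big(\Sigma_{[p]\setminus Z}+\operatorname{diag}(x_j)_{j\notin Z}\big).$$
By Proposition 1, $\Sigma\in\mathcal V_{p,k}$ if and only if $\min_xr(x)\le k$.

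Let $\Sigma$ be critical, so that $r(x)\ge k+1$ for all $x$. For each $i$, apply Proposition 1 to $\Sigma_{[p]\setminus\{i\}}$ and add $i$ to the resulting set $Z$. This gives a vector $x^i$ with $x^i_i=\infty$ and $r(x^i)=k+1$.

**Change of variables.** Choose $\lambda\in\mathbb C$ different from all coordinates of $x^1,\dots,x^p$ and such that $\Gamma=(\Sigma+\lambda\,\mathrm{Id})^{-1}$ exists. For $x_j\ne\lambda$, put $y_j=1/(x_j-\lambda)$, with $y_j=0$ when $x_j=\infty$. For finite $x_j$,
$$e_j^\top(\Sigma+x_j\mathrm{Id})\,\Gamma=(x_j-\lambda)\,e_j^\top(\Gamma+y_j\mathrm{Id}).$$
Hence $r(x)=\operatorname{rank}(\Gamma+\operatorname{diag}y)$, and every $y\in\mathbb C^p$ arises in this way. It follows that the minimum rank of a completion of $\Gamma$ is $\rho=k+1$. For each $i$, this minimum is attained by a completion $X^i$ with $X^i_{ii}=\Gamma_{ii}$.

**Counting.** Apply Lemma 1 to $\Gamma$ with $X=X^1$ and $Z=\emptyset$. Start from $E=[p]$, take $L=X^2,\dots,X^p$ in turn, and replace $E$ by $E'$ each time. The final set $E$ consists of the indices at which the diagonals of all the $X^i$ agree. Adding the inequalities gives
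$$p-|E|\le2\big(k+1-f(E)\big).$$
For $j\in E$, we have $X_{jj}=X^j_{jj}=\Gamma_{jj}$. So the rows $E$ of $X$ are rows of the invertible matrix $\Gamma$, and $f(E)=|E|$. Therefore $p\le2k+2-|E|\le2k+2$.

**Sharpness.** Let $\Sigma$ be block diagonal with $k+1$ blocks $\begin{pmatrix}2&1\\1&2\end{pmatrix}$. It has a nonzero minor of order $k+1$ with disjoint row and column sets. All such minors vanish on the model, so $\Sigma\notin\mathcal V_{2k+2,k}$. After any variable is removed, one factor for each intact block gives a $k$-factor model. $\square$

## D Proof of Theorem 4 and Corollary 1

We may assume $p>4k^2+6k+3$. The core has at most $2k+2+(2k+1)+2k(2k+1)=4k^2+6k+3$ elements. Let $(u_i)_{i\in S}$ be a $\delta$-fit of $\Sigma_S$, and let $I,J,X,\tau$ take their values at the end of step 1.

**Lemma 2.** $\tau\le2(k+1)^2\delta$.

*Proof.* Assume $\tau>0$. Then $|I|=k$, and the Schur complement formula gives $|\det M|=\tau|\det\Sigma_{IJ}|$. By the stopping rule and Cramer's rule, $\|M^{-1}\|_\infty\le2/\tau$.

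The row and column sets of $M$ are disjoint subsets of $S$. The fit thus provides a singular matrix $M'=(\langle u_i,u_j\rangle)$ with $\|M-M'\|_\infty\le\delta$. In operator norm,
$$1\le\|M^{-1}\|_{\rm op}\,\|M-M'\|_{\rm op}\le\frac{2(k+1)}{\tau}\,(k+1)\delta.\qquad\square$$

Put $\eta=\delta+\tau$, so that $\eta\le9k^2\delta$. For $i,j\in S\cap R$, let $\Delta_{ij}=\langle u_i,u_j\rangle-X_{ij}$. Call $i$ *exceptional* if $|\Delta_{ii}|>2k\eta$.

**Lemma 3.** *At most $2k$ indices are exceptional.*

*Proof.* The matrix $\Delta$ has rank at most $2k$, and its off-diagonal entries are at most $\eta$ in absolute value. Its submatrix on $2k+1$ exceptional indices would be strictly diagonally dominant, hence invertible. $\square$

**Extending the fit.** By Lemma 3, some set $B=B_t$ contains no exceptional index, and some $h\in H$ is not exceptional. For every $i\in S\cap R$,
$$\sum_{b\in B}|\Delta_{bi}|\le2k\eta+2k\eta=4k\eta.\tag{3}$$
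For $j\notin S$, write $\phi_j=\sum_{b\in B}a_{jb}\phi_b$ with $|a_{jb}|\le2$, and define $u_j=\sum_{b\in B}a_{jb}u_b$. We bound the new errors using the fact that $X_{ij}$ is bilinear in $(\phi_i,\phi_j)$.

- For $i\in I\cup J$, we have $\Sigma_{ji}=\sum_ba_{jb}\Sigma_{bi}$. So $|\langle u_j,u_i\rangle-\Sigma_{ji}|\le4k\delta$.
- For $i\in S\cap R$, we have $\langle u_j,u_i\rangle-X_{ji}=\sum_ba_{jb}\Delta_{bi}$. By (3), $|\langle u_j,u_i\rangle-\Sigma_{ji}|\le8k\eta+\tau$.
- For $i\notin S$, including $i=j$, (3) gives
$$|\langle u_j,u_i\rangle-X_{ji}|=\Big|\sum_{b,b'\in B}a_{jb}a_{ib'}\Delta_{bb'}\Big|\le32k^2\eta .$$
For $i\ne j$, the error with respect to $\Sigma_{ji}$ is then at most $32k^2\eta+\tau$.

For the diagonal, the choice of $H$ gives
$$\|u_j\|^2-\Sigma_{jj}\le32k^2\eta+X_{hh}-\Sigma_{hh}\le(32k^2+2k)\eta+\|u_h\|^2-\Sigma_{hh}.\tag{4}$$
Since $\|u_h\|^2-\Sigma_{hh}\le\delta$, all errors are at most $35k^2\eta\le315k^4\delta$.

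If $\Sigma_S\in\mathcal F_{|S|,k}$, take a $0$-fit with $\|u_i\|^2<\Sigma_{ii}$ on $S$. Then $\eta=0$, and (4) shows that the strict inequalities extend to all variables. The reverse statements follow by restriction to $S$. This proves Theorem 4. $\square$

**Proof of Corollary 1.** We use two standard facts.

- A system of $q$ polynomial sign conditions of degree at most $d\ge2$ in $v$ real variables, with $w$-bit coefficients, can be decided in time $(qd)^{O(v)}w^{O(1)}$. When it is feasible, a solution can be approximated to $w$ bits within the same bound (Basu et al., 2006).
- If $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|\le C|\psi|^c$ for some $C,c>0$. This is the Łojasiewicz inequality (Bochnak et al., 1998).

(a) By Theorem 4, we may replace $\Sigma$ by its core, so that $p=O(k^2)$. If $p\le4k$, treat every diagonal entry of $L$ as unknown. Otherwise, run step 1 on this matrix. If a solution $L$ exists, Lemmas 2 and 3, applied with $S=[p]$ and $\delta=0$, show that $L_{ii}=X_{ii}$ for all but $2k$ indices of $R$. Enumerate the $(k+1)^{O(k)}$ choices of these indices. Each choice leaves at most $4k$ unknown diagonal entries, including those in $I\cup J$.

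Let $e_j(L)$ be the sum of the principal minors of order $j$. The matrix $L$ is positive semidefinite of rank at most $k$ exactly when $e_j(L)\ge0$ for $j\le k$ and $e_j(L)=0$ for $j>k$. These polynomials are multilinear in the unknowns, so they can be interpolated from at most $2^{4k}$ characteristic polynomials. Together with the diagonal bounds, they form $O(k^2)$ sign conditions of degree at most $4k$ in at most $4k$ variables. The first fact gives the running time.

(b) Fix a size $q$ with $N_k\le q\le4k^2+6k+3$. On symmetric $q\times q$ matrices with entries in $[-1,1]$, the functions $d_k(\Sigma)$ and $\max_{|A|=N_k}d_k(\Sigma_A)$ are continuous and semialgebraic. By Theorem 2, they have the same zeros. The second fact gives the inequality for each of these finitely many sizes, and common constants can be chosen because both functions are bounded. For general $p$, apply it to the core, enlarged to $N_k$ variables if necessary, and use Theorem 4.

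(c) Let $\hat\Sigma$ be the empirical second-moment matrix, rounded to multiples of $1/n$. By Bernstein's inequality and a union bound, $\|\hat\Sigma-\Sigma\|_\infty\le\xi=O(\sqrt{\log(p/\beta)/n})$ with probability at least $1-\beta$. On this event, the core $S$ of $\hat\Sigma$ satisfies $d_k(\hat\Sigma_S)\le d_k(\Sigma)+\xi$.

Finding a $\delta$-fit on $S$ is a system of quadratic inequalities in $O(k^3)$ bounded variables. Bisection and the first fact give a fit with $\delta\le d_k(\hat\Sigma_S)+1/n$. Extend it by Theorem 4. Let $\tilde\Sigma$ be its Gram matrix, with $\max(0,\hat\Sigma_{ii}-\|u_i\|^2)$ added to each diagonal entry. Then $\tilde\Sigma\in\overline{\mathcal F}_{p,k}$ and
$$\|\tilde\Sigma-\Sigma\|_\infty\le\xi+315k^4\big(d_k(\Sigma)+\xi+1/n\big).\qquad\square$$
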